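# Which Neural Networks Have a Riemannian Gradient Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achour, Kohn and Rauhut showed that gradient flow for single-channel linear convolutional networks is a Riemannian gradient flow on function space, without any balancedness assumption. We determine which architectures share this property. Consider a polynomial network of any depth that is homogeneous in each layer and has no redundant layer. Its neural tangent kernel is locally determined by the end-to-end function and the quadratic invariants if and only if all its continuous symmetries are composed of commuting rescalings and rotations of the layers. For two-layer linear networks with arbitrary weight sharing, we obtain a complete list, even when arbitrary conservation laws are allowed. These networks are built from outer products over the real numbers, complex numbers and quaternions, and from octonion multiplication. We also show that pre-normalized transformers of any depth with head dimension at least two do not have the property.

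## 1 INTRODUCTION

A network is trained in parameter space, but it is judged by the function it represents. One would therefore like to describe training by a differential equation for that function alone. For fully connected linear networks this is possible under balanced initialization, and the equation is a Riemannian gradient flow (Arora et al., 2018; Bah et al., 2022). Balanced parameters, however, form a set of measure zero.

Achour et al. (2026) found that linear convolutional networks need no such restriction, whereas fully connected ones do. They asked whether similar principles hold for other networks, in particular nonlinear ones. Their positive results rest on the unique factorization of polynomials, and their negative results on explicit examples. We give a necessary and sufficient condition that requires no prior knowledge of the symmetries of the network.

### 1.1 Gradient flow for homogeneous networks

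Let $\Theta=V_1\times\dots\times V_H$ be a product of Euclidean spaces, with elements $\theta=(w_1,\dots,w_H)$. A **homogeneous network** is a polynomial map $\mu:\Theta\to\mathbb R^N$ that is homogeneous of some degree $d_l\ge1$ in each $w_l$. The vector $\mu(\theta)$ lists the coefficients of the end-to-end function, or its values on finitely many inputs. Networks with monomial activations are examples.

If all $d_l=1$, we call $\mu$ a **linear network**. This allows any number of channels and any strides, padding, sparsity or weight sharing within layers.

Write $J=[J_1|\cdots|J_H]$ for the Jacobian of $\mu$. Gradient flow for a loss $\ell\circ\mu$ satisfies
$$\frac{d}{dt}\mu(\theta)=-K(\theta)\,\nabla\ell(\mu(\theta)),\qquad K=\sum_lK_l,\quad K_l=J_lJ_l^\top ,$$
where $K$ is the neural tangent kernel (NTK) of Jacot et al. (2018).

*Generic* means outside the zero set of a nonzero polynomial, or of a nonzero analytic function if $\mu$ is only analytic. The network is **nonredundant** if every $J_l$ is injective for generic $\theta$. In other words, each layer is locally determined by the function and the other layers. The **vertical space** $\mathcal V_\theta=\ker J(\theta)$ records all continuous symmetries, linear or not.

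A **conservation law** is a function $h$ with $J\nabla h=0$. It is constant along gradient flow for every loss. Let
$$\mathfrak g=\{X\in\operatorname{End}(\Theta):J(\theta)X\theta=0\text{ for all }\theta\}$$
be the Lie algebra of linear symmetries, and let $\mathfrak p$ be the space of symmetric matrices in $\mathfrak g$. The conserved quadratic forms are exactly $\langle\theta,A\theta\rangle$ with $A\in\mathfrak p$. We collect them in $\Delta(\theta)\in\mathfrak p^*$. They include the usual balancedness invariants. The maps $e^A$ with $A\in\mathfrak p$ are called **rescalings**.

**Definition 1.** An analytic map $\mu$ is **Riemannian** if, on some nonempty open set, $K=\kappa(\mu,h_1,\dots,h_r)$ for smooth conservation laws $h_i$ and a smooth map $\kappa$. Its NTK is **parameter independent** if one can take $h=\Delta$.

On each level set of $h$, the inverse of $\kappa$ on the tangent spaces of the neuromanifold $\mu(\Theta)$ is then a Riemannian metric, and training is its gradient flow. The proofs show that either property, once it holds on some open set, holds near every generic point.

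### 1.2 Main contributions

We prove the following.

- **Any depth.** The NTK of a nonredundant homogeneous network is parameter independent if and only if the rescalings commute and every other continuous symmetry rotates the layers (Theorem 2).
  - The analogous global statement forces discrete symmetries to be linear isometries (Theorem 4).
  - This gives the exact condition for single-channel convolutional networks, and corrects one case in Achour et al. (2026).
- **Two layers.** A nonredundant two-layer linear network is Riemannian if and only if it is built from the four normed division algebras (Theorem 10).
- **Other conservation laws.** For deep networks, non-quadratic conservation laws give no new examples, under either of two hypotheses (Theorem 11).
- **Nonlinear networks.** The results apply to ReLU networks on each activation region. Transformers are not Riemannian (Theorem 14).

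| Architecture | Is the NTK parameter independent? | Is it Riemannian? |
|---|---|---|
| homogeneous, any depth | iff commuting rescalings and rotations | same, under the hypotheses of Theorem 11 |
| linear, two layers | iff built from $\mathbb R,\mathbb C,\mathbb H,\mathbb O$ | same |
| linear, two or more hidden channels | no | no |
| transformer, head dimension $\ge2$ | no | no |

*Table 1: Summary. The first three rows concern nonredundant networks.*

The proofs share one idea. Changing the norms of the layers has the same effect as changing their learning rates. A property of generic initializations therefore survives in the limit where one layer is infinitely faster than the others, and in that limit it becomes rigid.

### 1.3 Relation to previous works

**Intrinsic training dynamics.** Definition 1 is essentially the intrinsic metric property of Marcotte et al. (2025). They give a criterion in terms of kernels and Lie brackets, of which Lemma 7 is a variant. They establish the property for the path lifting of ReLU networks, and they study which initializations of fully connected linear networks have it. Tao (2026) also classifies initializations, for matrix products. Li et al. (2022) relate mirror flows to commuting parametrizations. We classify architectures, at generic initialization.

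**Symmetries and conservation laws.** The link between linear symmetries and quadratic invariants is well known (Du et al., 2018; Kunin et al., 2021; Zhao et al., 2023). Completeness of these invariants and their general relation to symmetries are studied by Marcotte et al. (2023) and Nguyen and Montúfar (2026). Our arguments do not need a list of all conservation laws.

**Division algebras.** Theorem 10 uses the theorem of Hurwitz (1898). It resembles the classification of Riemannian submersions from spheres with totally geodesic fibers (Escobales, 1975).

All proofs are in the Appendix.

## 2 NETWORKS OF ARBITRARY DEPTH

### 2.1 Continuous symmetries

In a nonredundant network, every $X\in\mathfrak g$ is block diagonal, $X=(X_1,\dots,X_H)$. We write $\partial_n$ for the derivative in direction $n$. A vector $n\in\mathcal V_\theta$ is a **rotation** if, for every $l$,
$$\partial_nJ_l=J_l\Gamma_l$$
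with a skew-symmetric matrix $\Gamma_l$ that commutes with $A_l$ for all $A\in\mathfrak p$. In that case $n_l=-\Gamma_lw_l$.

**Theorem 2.** *The NTK of a nonredundant homogeneous network is parameter independent if and only if both of the following hold:*

1. *The matrices in $\mathfrak p$ commute.*
2. *For generic $\theta$, every vector in $\mathcal V_\theta$ is the sum of a vector in $\mathfrak p\theta$ and a rotation.*

Single-channel convolutional networks satisfy both conditions, and have no nonzero rotations. Square fully connected networks of width at least two violate the first.

**Remark 3.** Nonredundancy cannot be dropped. For $\mu(a,b)=\langle a,b\rangle$ in dimension at least two, $\mathfrak p$ is not commutative. Nevertheless $K^2=2\|M\|_F^2-(\operatorname{tr}M)^2+4\mu^2$, where $M=aa^\top-bb^\top$ is conserved.

### 2.2 Discrete symmetries

The NTK is **globally parameter independent** if, on some nonempty Zariski open set, any two parameters with equal $\mu$ and equal $\Delta$ have equal $K$.

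**Theorem 4.** *Let $\mu$ be a nonredundant homogeneous network with $\mathcal V_\theta=\mathfrak p\theta$ for generic $\theta$. Its NTK is globally parameter independent if and only if any two generic parameters with $\mu(\theta)=\mu(\theta')$ satisfy $\theta'=e^AR\theta$. Here $A\in\mathfrak p$, and $R$ is a block diagonal orthogonal matrix that commutes with $\mathfrak p$ and satisfies $\mu\circ R=\mu$.*

**Corollary 5.** *The NTK of a single-channel linear convolutional network, in any dimension and with any strides, is globally parameter independent if and only if a generic end-to-end filter determines the ordered tuple of layer filters up to scalars.*

**Example 6.** The order matters. Take two layers with $3\times3$ filters and stride one, and let $p,q$ be generic filters of norm one. The parameters $(sp,tq)$ and $(sq,tp)$ have the same end-to-end filter and the same invariant $t^2-s^2$. Their NTKs differ by
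$$(s^2-t^2)(T_pT_p^\top-T_qT_q^\top),$$
where $T_p$ denotes polynomial multiplication by $p$. This is nonzero for $s^2\ne t^2$, because $T_p$ and $T_q$ have different images.

Hence the theorem on higher-dimensional signals in Achour et al. (2026, Section 3) needs the additional assumption that exchangeable layers have equal norms. Its local version is unaffected.

## 3 ARBITRARY CONSERVATION LAWS

### 3.1 Freezing layers

Let $\mu$ be analytic, and let $f,g$ range over the linear combinations of its coordinates. Let $\mathcal O$ be the smallest space of functions that contains all $f$ and is stable under differentiation along all $\nabla f$. Let $Z_{fg}(\theta)$ be the orthogonal projection of the Lie bracket $[\nabla f,\nabla g](\theta)$ onto $\mathcal V_\theta$.

**Lemma 7.** *The map $\mu$ is Riemannian if and only if $\partial_{Z_{fg}}\varphi=0$ for all $f,g$ and all $\varphi\in\mathcal O$, wherever $J$ has maximal rank.*

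**Proposition 8.** *Let $\mu$ be analytic and Riemannian, and let $V$ be the eigenspace of some $A\in\mathfrak p$ for its largest eigenvalue. For generic $z\in V^\perp$, the map $\mu(\cdot+z):V\to\mathbb R^N$ is Riemannian. In particular, a Riemannian homogeneous network remains Riemannian when some layers are frozen at generic values.*

For $x\in\mathbb R_{>0}^H$ and a layer $m$, put
$$G_x^m(n,n')=\sum_{l\ne m}\langle n_l,n_l'\rangle/x_l .$$
We write $G^m$ if all $x_l=1$. When $J_m$ is injective, $G_x^m$ is an inner product on $\mathcal V_\theta$.

**Proposition 9.** *Let $\mu$ be a nonredundant Riemannian homogeneous network, and let $\theta$ be generic. For all $m$ and $x$:*

1. *There is a linear map $\Gamma_m:\mathcal V_\theta\to\operatorname{End}(V_m)$ with $\partial_nJ_m=J_m\Gamma_m(n)$.*
2. *The space $\mathcal V_\theta$ has a $G^m_x$-orthonormal basis $(e_j)$ such that each $\Gamma_m(e_j)$ is symmetric or skew-symmetric.*

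### 3.2 Two-layer linear networks

A **cell** is a bilinear map
$$\mathbb F^p\times\mathbb F^q\to\mathbb F^{p\times q},\qquad(a,b)\mapsto a\otimes b=(a_rb_s)_{r,s},$$
where $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, or $\mathbb F=\mathbb O$ and $p=q=1$.

**Theorem 10.** *For a nonredundant bilinear map $\mu:V_1\times V_2\to\mathbb R^N$, the following are equivalent.*

(a) *$\mu$ is Riemannian.*

(b) *Its NTK is parameter independent.*

(c) *There are isometries $V_1\cong\bigoplus_i\mathbb F_i^{p_i}$ and $V_2\cong\bigoplus_i\mathbb F_i^{q_i}$ and a linear map $\Phi$ such that $\mu$ is the combination of cells*
$$\mu(a,b)=\Phi(a_1\otimes b_1,\dots,a_k\otimes b_k),$$
*and the generic fiber of $\mu$ has dimension $\sum_i\dim\mathbb F_i$.*

The last condition says that $\Phi$ is generically finite-to-one on the outputs of the cells. A single-channel convolutional network consists of one real cell. A circular convolutional network with full filters has one real or complex $1\times1$ cell for each pair of opposite frequencies.

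### 3.3 Deep networks

By Proposition 8, any two layers of a nonredundant Riemannian linear network decompose into cells once the other layers are frozen.

**Theorem 11.** *Let $\mu$ be a nonredundant Riemannian homogeneous network. Assume one of the following.*

(i) *Its continuous symmetries are linear: $\mathcal V_\theta=\mathfrak g\theta$ for generic $\theta$.*

(ii) *It is a linear network, and the cells of every pair of layers have $p,q\ge2$.*

*Then $\mathcal V_\theta=\mathfrak g\theta$ generically, $\mathfrak p$ is central in $\mathfrak g$, and $\mathfrak g$ is spanned by $\mathfrak p$ and skew-symmetric matrices. In particular, the NTK is parameter independent.*

**Corollary 12.** *A linear network is not Riemannian if two consecutive nonredundant layers are joined by $c\ge2$ fully mixed channels.*

Here *fully mixed* means that $GL_c(\mathbb R)$ acts on the two layers by change of basis in the channels. The corollary covers convolutional networks in every dimension and with all strides.

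## 4 EXTENSION TO RELU NETWORKS AND TRANSFORMERS

**ReLU networks.** Fix a ReLU network without biases, finitely many inputs, and an open set of parameters with constant activation pattern. On this set the outputs agree with a linear network $\mu$. If $\mu$ is nonredundant, Theorems 2, 10 and 11 apply to it.

**Corollary 13.** *Suppose the ReLU network is fully connected with scalar output, and $\mu$ is nonredundant. Then the NTK is parameter independent if and only if $\mathcal V_\theta=\mathfrak p\theta$ generically, that is, if and only if the outputs determine the weights locally up to rescaling.*

**Transformers.** Consider a stack of residual attention sublayers and residual MLP sublayers with analytic activation, acting on sequences $X\in\mathbb R^{d\times T}$ with $T\ge2$. An attention sublayer with at most $d$ heads maps $X$ to
$$X+\sum_hW_O^hW_V^hY\operatorname{softmax}\big(Y^\top (W_K^h)^\top W_Q^hY\big).$$
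The columns of $Y$ are $\operatorname{diag}(\gamma)\,x/\sqrt{|x|^2/d+\epsilon}$, where $x$ runs through the columns of $X$, the gain $\gamma$ is trainable and $\epsilon>0$. The softmax acts on columns, possibly with a causal mask. The matrices $W_Q^h,W_K^h,W_V^h$ have size $r\times d$.

**Theorem 14.** *Let $2\le r\le d$. There is a finite set of input sequences such that the map from the parameters to the outputs on this set, or on any larger finite set, is not Riemannian.*

The theorem holds at every depth and needs no identifiability result for transformers.

## 5 CONCLUSION

Among nonredundant homogeneous networks, commuting rescalings and rotations are the only continuous symmetries compatible with a parameter independent NTK. This explains the difference between single-channel convolutional and fully connected networks. It also shows that a second channel or an attention head destroys the Riemannian structure for generic initializations.

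Two cases remain open. We do not classify redundant networks. We also do not know whether the hypotheses of Theorem 11 can be removed. A linear network that is Riemannian without having a parameter independent NTK would need at least three layers, a nonlinear continuous symmetry, and a cell with $p=1$ or $q=1$.

## A PROOFS

We use three elementary facts. In the first two, $\mu$ is a nonredundant homogeneous network.

**(F1)** *Every $X\in\mathfrak g$ is block diagonal. It vanishes if all but one of its blocks vanish.*

For $l\ne k$, the term $J_lX_{lk}w_k$ is the only term of $JX\theta$ with its multidegree. It therefore vanishes, and injectivity gives $X_{lk}=0$. If only the block $X_m$ remains, then $J_mX_mw_m=0$ gives $X_m=0$.

**(F2)** *Let $J_l$ be injective and $n\in\mathcal V_\theta$.*

- *If $\partial_nJ_l=J_l\Gamma$, then $n_l=-\Gamma w_l$.*
- *For $n=X\theta$ with $X\in\mathfrak g$, this holds with $\Gamma=-X_l$.*
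- *We have $\partial_nK_l=0$ if and only if it holds with $\Gamma$ skew-symmetric.*

For the first claim, differentiate Euler's identity $J_lw_l=d_l\mu$ along $n$. For the second, differentiate $J_l(e^{tX}\theta)=J_l(\theta)e^{-tX_l}$. For the third, multiply $(\partial_nJ_l)J_l^\top+J_l(\partial_nJ_l)^\top=0$ on the left by the projection onto $(\operatorname{im}J_l)^\perp$. This shows that $\Gamma$ exists, and the equation becomes $\Gamma+\Gamma^\top=0$.

**(F3)** On matrices of rank $r$, the orthogonal projection onto the image is a rational function, whose denominator is the sum of the squared $r\times r$ minors. Hence an analytic identity involving such projections extends from any open set to all points where the ranks are maximal.

### A.1 Proofs of Section 2

#### A.1.1 Proof of Theorem 2

By the constant rank theorem and (F3), parameter independence is equivalent to
$$\partial_nK=0\quad\text{for all }n\in\mathcal V_\theta\text{ with }n\perp\mathfrak p\theta,\tag{1}$$
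at every $\theta$ where $\operatorname{rank}J$ and $\dim\mathfrak p\theta$ are maximal. We work at such points, and also require all $J_l$ to be injective. This set is stable under rescalings and under multiplying layers by positive numbers.

A rotation is orthogonal to $\mathfrak p\theta$, because $A_l\Gamma_l$ is skew-symmetric. It satisfies $\partial_nK=0$ by (F2). So condition 2 implies (1). Now assume (1).

*Step 1: one fast layer.* Apply (1) at $(x_l^{-1/2}w_l)_l$ and pull back to $\theta$. We obtain $\sum_lx_l\partial_nK_l=0$ for every $n\in\mathcal V_\theta$ that is orthogonal to $\mathfrak p\theta$ with respect to $\sum_l\langle n_l,n_l'\rangle/x_l$.

Let $x_m\to\infty$, with the other $x_l$ equal to one. This inner product tends to $G^m$, which is positive definite on $\mathcal V_\theta$. The orthogonal complements of $\mathfrak p\theta$ therefore converge, and
$$n\in\mathcal V_\theta,\quad G^m(n,\mathfrak p\theta)=0\quad\Longrightarrow\quad\partial_nK_m=0.\tag{2}$$

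*Step 2: $\mathfrak p$ is commutative.* For block diagonal $A$ symmetric and $B$ skew-symmetric,
$$G^m(A\theta,B\theta)=\tfrac12\sum_{l\ne m}\langle w_l,[A_l,B_l]w_l\rangle.\tag{3}$$
In the Lie algebra $\mathfrak g\cap\mathfrak g^\top$, let $\mathfrak i$ be the ideal defined by $X_m=0$. Let $\mathfrak h$ be its orthogonal complement for the Frobenius product. Both are ideals closed under transposition, and $[\mathfrak h,\mathfrak i]=0$.

Let $B\in\mathfrak h$ be skew-symmetric. Choose $A\in\mathfrak p$ such that $n=(B+A)\theta$ is $G^m$-orthogonal to $\mathfrak p\theta$. By (2) and (F2), $A_m=0$. Thus $A\in\mathfrak i$ commutes with $B$, and (3) gives
$$0=G^m(n,A\theta)=G^m(A\theta,A\theta).$$
So $A\theta=0$, and $G^m(B\theta,A'\theta)=0$ for all $A'\in\mathfrak p$. This holds for generic $\theta$. By (3), the symmetric matrix $[A',B]$ vanishes outside block $m$, and by (F1) it vanishes entirely.

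Now take $A,A'\in\mathfrak p$, and let $B$ be the component of $[A,A']$ in $\mathfrak h$. Then $B_m=[A_m,A'_m]$ commutes with $A_m$, so
$$\|B_m\|_F^2=\operatorname{tr}([B_m^\top,A_m]A_m')=0.$$
Since $m$ was arbitrary, $[A,A']=0$.

*Step 3: the remaining directions are rotations.* Fix $n\in\mathcal V_\theta$ and $m$. For a rescaling $\tau$, choose $A(\tau)\in\mathfrak p$ such that $\tau(n+A(\tau)\theta)$ is $G^m$-orthogonal to $\mathfrak p\tau\theta$.

For $\tau=I$, (2) and (F2) show that $\partial_nJ_m=J_m\Gamma$ for some $\Gamma$. Since $J_m(\tau\theta)=J_m(\theta)\tau_m^{-1}$, applying (2) at $\tau\theta$ shows that
$$\tau_m\Gamma\tau_m^{-1}-A(\tau)_m\quad\text{is skew-symmetric for all }\tau.$$
Decompose $V_m$ into joint eigenspaces of $\mathfrak p$, indexed by weights $\chi\in\mathfrak p^*$. For $\chi\ne\chi'$ and $\tau=e^C$, we obtain
$$e^{(\chi-\chi')(C)}\Gamma_{\chi\chi'}=-e^{(\chi'-\chi)(C)}\Gamma_{\chi'\chi}^\top .$$
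As $C$ is arbitrary, $\Gamma_{\chi\chi'}=0$. So $\Gamma$ commutes with $\mathfrak p$.

Put $n'=n+A(I)\theta$. The matrix $\Gamma-A(I)_m$ associated with $n'$ is skew-symmetric and commutes with $\mathfrak p$. Hence $n'_m\perp A_mw_m$ for all $A\in\mathfrak p$. Together with $G^m(n',\mathfrak p\theta)=0$, this shows that $n'$ is the Euclidean projection of $n$ onto $(\mathfrak p\theta)^\perp$. In particular, $n'$ does not depend on $m$, so it is a rotation. ∎

#### A.1.2 Proof of Theorem 4

Condition (1) holds trivially, so $\mathfrak p$ is commutative. We have $\Delta(\theta)=\sum_\chi\beta_\chi\chi$, where the sum runs over the weight spaces of all layers and $\beta_\chi=|\theta_\chi|^2$. By (F1), the weights outside any one layer span $\mathfrak p^*$.

We need a quantitative form of the theorem of Birch (1963). *For a spanning family of weights and positive numbers $\beta_\chi,\beta'_\chi$, there is a unique $C\in\mathfrak p$ with*
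$$\sum_\chi e^{2\chi(C)}\beta_\chi'\chi=\sum_\chi\beta_\chi\chi.\tag{4}$$
*Moreover, $|C|$ is bounded in terms of the weights and the ratios $\beta'_\chi/\beta_\chi$.*

Uniqueness follows from strict convexity. For existence and the bound, replace $\beta'$ by $\beta^{1-s}\beta'^s$ and differentiate (4) in $s\in[0,1]$. Then $\dot C$ is a weighted least squares solution of the system $2\chi(\dot C)=\log(\beta_\chi/\beta'_\chi)$. Such a solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). So $\dot C$ is uniformly bounded, and the solution starting at $C=0$ exists up to $s=1$.

*Sufficiency.* If $\theta'=e^AR\theta$ has the same $\Delta$ as $\theta$, then $A=0$ by uniqueness in (4). The orthogonal symmetry $R$ preserves $K$.

*Necessity.* Let $U$ be the set of parameters at which $J$ has maximal rank, all $J_l$ are injective, all $\beta_\chi$ are positive, and $\mu(\theta)$ lies in the smooth locus $\mathcal S$ of the Zariski closure of $\mu(\Theta)$. This set is stable under rescalings and under scaling layers. The map $(\mu,\Delta):U\to\mathcal S\times\mathfrak p^*$ is a local diffeomorphism. By continuity, global parameter independence therefore holds for all pairs in $U$.

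Let $\theta,\theta'\in U$ have the same image under $\mu$, and fix $m$. For $C\in\mathfrak p$, use (4) to choose $C'$ such that the layers other than $m$ contribute equally to $\Delta(e^C\theta)$ and $\Delta(e^{C'}\theta')$. Then $C'-C$ is bounded. After rescaling $\theta'$, we may assume that $C'=0$ for $C=0$.

Multiply the $m$-th layers of $e^C\theta$ and $e^{C'}\theta'$ by $\varepsilon$. By the implicit function theorem, a rescaling that tends to $I$ as $\varepsilon\to0$ makes their invariants equal. Their NTKs are then equal. Dividing by $\varepsilon^{2d_m-2}$ and letting $\varepsilon\to0$ gives
$$K_m(e^{C'}\theta')=K_m(e^C\theta).$$

For $C=0$, this means $J_m(\theta')=J_m(\theta)R_m^\top$ with $R_m$ orthogonal. Euler's identity gives $w_m'=R_mw_m$. For general $C$, it means $R_m^\top C'_mR_m=C_m$. The linear map $C\mapsto R_m^\top C_mR_m-C_m$ is thus bounded, hence zero. So $R_m$ commutes with $\mathfrak p$, and $\Delta(\theta')=\Delta(\theta)$. By uniqueness in (4), our normalization of $\theta'$ is the same for every $m$.

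We have shown that any two points of $U$ with equal $(\mu,\Delta)$ satisfy $\theta'=R\theta$ and $J(\theta')R=J(\theta)$, where $R$ may still depend on the pair. Let $\rho$ be the local diffeomorphism that preserves $(\mu,\Delta)$ and sends $\theta$ to $\theta'$. Both $L=d\rho$ and $L=R$ solve
$$d(\mu,\Delta)_{\theta'}\circ L=d(\mu,\Delta)_\theta,$$
so they agree. The same holds at nearby points. Hence $\rho$ is a local isometry of Euclidean space, and its derivative is constant. It follows that $\rho=R$ and $\mu\circ R=\mu$. ∎

#### A.1.3 Proof of Corollary 5

Identify filters with polynomials, so that $\mu$ is their product. The network is nonredundant. By unique factorization, its nonzero fibers are finite up to scalars, so Theorem 4 applies.

If $\prod_lR_lw_l=\prod_lw_l$ identically, then the rational function $R_lw/w$ does not depend on $w$. It is a root of the characteristic polynomial of $R_l$, so it is constant. Thus every $R_l$ is a scalar. The same argument applies to rescalings. ∎

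### A.2 Proofs of Section 3

#### A.2.1 Proof of Lemma 7

If $K=\kappa(\mu,h)$, then the functions of $(\mu,h)$ are stable under differentiation along $\nabla f$. So they include $\mathcal O$. The vector $Z_{fg}$ annihilates $\mu$. It also annihilates $h$, because it differs from $[\nabla f,\nabla g]$ by an element of $\operatorname{im}J^\top$. Now use (F3).

Conversely, put $E=\bigcap_{\varphi\in\mathcal O}\ker d\varphi\subseteq\mathcal V$, and work on an open set where all ranks are constant. We have $[E,E]\subseteq E$ and $[\nabla f,E]\subseteq E$. By assumption, $[\nabla f,\nabla g]\in\operatorname{im}J^\top\oplus E$. The Frobenius theorem gives functions $h$ with $\ker dh=\operatorname{im}J^\top\oplus E$. These are conservation laws, and $\ker d(\mu,h)=E$. The entries of $K$ belong to $\mathcal O$, so they are locally functions of $(\mu,h)$. ∎

#### A.2.2 Proof of Proposition 8

For a positive definite matrix $P$, consider the metric $\langle P^{-1}\cdot,\cdot\rangle$. Its gradients are $P\nabla f$. The vector $Z^P_{fg}\in\mathcal V_\theta$ is determined by
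$$\langle P^{-1}Z^P_{fg},n\rangle=\langle\nabla^2g\,P\nabla f-\nabla^2f\,P\nabla g,\;n\rangle\qquad(n\in\mathcal V_\theta).\tag{5}$$
A rescaling $\tau$ preserves $\mu$ and is an isometry from the metric with $P=\tau^{-2}$ to the Euclidean metric. So the identities of Lemma 7 hold for every positive multiple of $\tau^{-2}$.

Take $P=e^{s(A-\lambda I)}$, where $\lambda$ is the largest eigenvalue of $A$. As $s\to\infty$, $P$ tends to the projection onto $V$. Each iterated derivative of a coordinate of $\mu$ along fields $P\nabla f$ then converges, together with its differential, to the corresponding function for the frozen network.

Taking $n=Z^P_{fg}$ in (5) and using $P^{-1}\succeq I$, we see that $Z^P_{fg}$ and $\langle P^{-1}Z^P_{fg},Z^P_{fg}\rangle$ stay bounded. Every limit point of $Z^P_{fg}$ thus lies in $\mathcal V_\theta\cap V$. Testing (5) against $n\in\mathcal V_\theta\cap V$ identifies it with the vector $Z_{fg}$ of the frozen network. The identities of Lemma 7 therefore pass to the limit.

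For the last assertion, take $A_l=c_lI$ with $\sum_ld_lc_l=0$ and with $c_l$ maximal exactly on the layers that are not frozen. ∎

#### A.2.3 Proof of Proposition 9

Use (5) with $P=\operatorname{diag}(x_lI)$, and apply Lemma 7 to the entries of $\sum_lx_lK_l$. Put $\Omega_l(n)=(\partial_nJ_l)J_l^\top$. The entries of $\sum_lx_l(\Omega_l+\Omega_l^\top)$ are linear forms on $\mathcal V_\theta$. We find that they are orthogonal, for the dual inner product, to the entries of $\sum_lx_l(\Omega_l-\Omega_l^\top)$.

Divide by $x_m^2$ and let $x_m\to\infty$. For every $G_x^m$-orthonormal basis $(e_j)$, we get
$$\sum_j\big(\Omega_m(e_j)+\Omega_m(e_j)^\top\big)\otimes\big(\Omega_m(e_j)-\Omega_m(e_j)^\top\big)=0.\tag{6}$$

Let $u\perp\operatorname{im}J_m$, so that $\Omega_mu=0$. Evaluating both factors of (6) on a pair $(u,v)$ gives $\sum_j(u^\top\Omega_m(e_j)v)^2=0$. Hence $u^\top\partial_nJ_m=0$ for all $n\in\mathcal V_\theta$, which proves claim 1.

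Let $\sigma$ and $\alpha$ be the symmetric and skew-symmetric parts of $\Gamma_m$. Then (6) says that
$$(\ker\alpha)^\perp\subseteq\ker\sigma.\tag{7}$$
Joining orthonormal bases of $\ker\alpha$ and $(\ker\alpha)^\perp$ proves claim 2. ∎

#### A.2.4 Proof of Theorem 10

**(b) implies (a)** by definition.

**(c) implies (b).** The vertical space is the sum of the vertical spaces of the cells. The scaling $(a_i,b_i)\mapsto(ta_i,b_i/t)$ of each cell is a rescaling. A vertical vector orthogonal to $\mathfrak p\theta$ preserves $|a_i|^2-|b_i|^2$ and $|a_i||b_i|$ to first order, hence both norms.

In an associative cell, such a vector is $(a_i\omega,-\omega b_i)$ with $\omega$ imaginary. It is generated by an orthogonal symmetry, so it preserves the NTK of the cell. In an octonion cell, the NTK is $(|a_i|^2+|b_i|^2)I$. Thus (1) holds.

**(a) implies (c).** Write $R_b=\mu(\cdot,b)$. For generic $b$, put
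$$D_b=\{\beta\in V_2:\operatorname{im}R_\beta\subseteq\operatorname{im}R_b\},\qquad\Gamma_b(\beta)=R_b^{-1}R_\beta,\qquad\mathfrak d_b=\Gamma_b(D_b)\subseteq\operatorname{End}(V_1).$$
The map $\Gamma_b$ is injective, and $\Gamma_b(b)=I$. Define $D_a\subseteq V_1$, $\Gamma_a$ and $\mathfrak d_a$ by exchanging the layers. Every statement below also holds with the layers exchanged.

By Proposition 9, $\mathfrak d_b$ is closed under transposition, and
$$\mathcal V_{(a,b)}=\{(-\Gamma_b(\beta)a,\beta):\beta\in D_b\}.$$
So $\iota(\beta)=\Gamma_b(\beta)a$ is an isomorphism $D_b\to D_a$. For $a'\in D_a$ near $a$ we have $D_{a'}=D_a$. Hence $\mathfrak d_b$ preserves $D_a$.

*Step 1: symmetric elements of $\mathfrak d_b$ commute with $\mathfrak d_b$.* Choose an orthonormal basis $(e_j)$ of $D_b$ such that each $\Gamma_j=\Gamma_b(e_j)$ is symmetric or skew-symmetric. Apply (6) at a point $b'\in D_b$ near $b$, and put $M=\Gamma_b(b')$. Since $D_{b'}=D_b$ and $R_{b'}=R_bM$, we obtain
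$$\sum_j(\Gamma_jM^\top+M\Gamma_j^\top)\otimes(\Gamma_jM^\top-M\Gamma_j^\top)=0.$$
Take $M=I+tS$ with $S\in\mathfrak d_b$ symmetric. The coefficient of $t$ gives
$$\sum_{\Gamma_j\text{ symmetric}}\Gamma_j\otimes[\Gamma_j,S]+\sum_{\Gamma_j\text{ skew}}[\Gamma_j,S]\otimes\Gamma_j=0.$$
Apply the functional $X\otimes Y\mapsto\operatorname{tr}(XYS)$. In both sums, the $j$-th term becomes $\frac12\|[\Gamma_j,S]\|_F^2$. Hence all $[\Gamma_j,S]$ vanish.

*Step 2: splitting into cells.* Let $P_1,\dots,P_k$ be the orthogonal projections onto the joint eigenspaces of the symmetric elements of $\mathfrak d_b$. For generic $(a,b)$, each $P_ia$ is nonzero and lies in $D_a$.

Take $\Gamma\in\mathfrak d_b$ with $\Gamma a=P_ia$. On each eigenspace, $\Gamma$ is a scalar plus a skew-symmetric matrix. Pairing $\Gamma a=P_ia$ with each $P_ja$ shows that the symmetric part of $\Gamma$ is $P_i$. So the $P_i$ form a basis of the symmetric part of $\mathfrak d_b$. In the same way, projections $Q_1,\dots,Q_{k'}$ form a basis of the symmetric part of $\mathfrak d_a$.

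For $\beta\in D_b$ we have
$$\mu(P_ia,\beta)=\mu(P_i\iota\beta,b)=\mu(a,\iota^{-1}P_i\iota\beta).$$
So $\Gamma_a(P_ia)$ restricts on $D_b$ to the idempotent $\iota^{-1}P_i\iota$. By Step 1 this restriction is also normal, hence symmetric. The skew-symmetric part of $\Gamma_a(P_ia)$ lies in $\mathfrak d_a$ and annihilates $b$, so it vanishes.

The $\Gamma_a(P_ia)$ are therefore $k$ nonzero, mutually orthogonal idempotents in the span of the $Q_j$. Thus $k\le k'$, and by symmetry $k=k'$. After reordering, $\Gamma_a(P_ia)=Q_i$.

It follows that the set $\{P_ia\}=\{\Gamma_a^{-1}(Q_i)\}$ does not depend on $b$. This holds for generic $a$, and there are only finitely many orderings, so the $P_i$ do not depend on $b$. Likewise the $Q_i$ do not depend on $a$. With a fixed ordering,
$$\mu(P_ia,b)=\mu(a,Q_ib)\quad\text{for all }a,b.$$

Hence $\mu$ is a sum of bilinear maps on the spaces $P_iV_1\times Q_iV_2$. The spaces $D_a$, $D_b$ and $\mathcal V_{(a,b)}$ split accordingly. By Proposition 9, $\Gamma_b(\beta)$ is skew-symmetric exactly when $\beta$ is orthogonal to all $Q_ib$. It remains to treat one summand, so assume $k=1$ and put $d=\dim D_b$.

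*Step 3: one cell.* For $b'\in D_b$ near $b$ and $\beta\in D_b$ orthogonal to $b'$, we have $R_\beta R_{b'}^\top+R_{b'}R_\beta^\top=0$. So $R_\beta R_\beta^\top$ is constant on spheres in $D_b$. Normalizing $|b|=1$, we find that $\Gamma_b(\beta)$ is $|\beta|$ times an orthogonal matrix.

Thus $(a',\beta)\mapsto\Gamma_b(\beta)a'$ is a bilinear map $D_a\times D_b\to D_a$ between $d$-dimensional spaces that multiplies norms. By Hurwitz's theorem, $d\in\{1,2,4,8\}$, and up to isometries this map is the multiplication of $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$. If $\dim V_1=\dim V_2=d$, we are done.

Otherwise we may assume $\dim V_1>d$. The images under $\Gamma_b$ of an orthonormal basis of $D_b\cap b^\perp$ anticommute and square to $-I$. They make $V_1$ a module over the Clifford algebra on $d-1$ generators. In the four cases this algebra is
$$\mathbb R,\qquad\mathbb C,\qquad\mathbb H\oplus\mathbb H,\qquad\mathbb R^{8\times8}\oplus\mathbb R^{8\times8}$$
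(Lawson and Michelsohn, 1989, §I.4).

A generic $a$ generates the submodule $D_a$, which has dimension $d$. This excludes $d=8$, since a generic vector in a module of dimension greater than $8$ generates a submodule of dimension at least $16$. For $d=4$, it shows that only one summand $\mathbb H$ acts. Hence $V_1\cong\mathbb F^p$ isometrically with $p\ge2$, the space $\mathfrak d_b$ consists of the right multiplications, and $D_a=a\mathbb F$.

We record the following fact for $p\ge2$:
$$\text{a real linear map }L\text{ with }La\in a\mathbb F\text{ for generic }a\in\mathbb F^p\text{ is a right multiplication.}\tag{8}$$
Indeed, by continuity $La=a\lambda(a)$ for all $a\ne0$. Additivity gives $\lambda(a)=\lambda(a+a')=\lambda(a')$ whenever $a,a'$ are independent over $\mathbb F$. So $\lambda$ is constant.

Since $D_a$ does not depend on $b$, neither does $\mathfrak d_b$, by (8). For $\omega\in\mathbb F$, the identity $\mu(a\omega,b)=\mu(a,\omega b)$ therefore defines a vector $\omega b$. By nonredundancy, this vector is linear in $b$, and $V_2$ becomes a left $\mathbb F$-module. For imaginary $\omega$ we have $\omega b\perp b$, so $V_2\cong\mathbb F^q$ isometrically. Finally, $\mu$ factors through $\mathbb F^p\otimes_{\mathbb F}\mathbb F^q=\mathbb F^{p\times q}$, and its generic fiber has dimension $d$. ∎

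#### A.2.5 Proof of Theorem 11

*Hypothesis (ii) implies hypothesis (i).* Let $n\in\mathcal V_\theta$ and $\Gamma_l=\Gamma_l(n)$. In a linear network, $J_m$ and $\partial_nJ_m$ depend on neither $w_m$ nor $n_m$. So replacing $w_m$ by a generic $w_m'$, and $n_m$ by $-\Gamma_mw_m'$, gives a vertical vector with the same $\Gamma_m$. We call this *transport in layer $m$*. We claim that it also preserves $\Gamma_l$ for $l\ne m$.

Let $\Gamma_l'$ be the new value, and let $w_l'$ be generic. Transport $n$ to $(w_l',w_m')$ in the two possible orders. The resulting vertical vectors agree outside the layers $l$ and $m$. Their $l$-th components are $-\Gamma_lw_l'$ and $-\Gamma_l'w'_l$.

Their difference is vertical for the frozen network on the layers $l,m$. So $L=\Gamma_l-\Gamma_l'$ satisfies $(La)_i\in a_i\mathbb F_i$ in every cell, for generic $a\in V_l$. Letting $a_i\to0$ along different $\mathbb F_i$-lines shows that $L$ is block diagonal. By (8), its blocks are right multiplications. But $Lw_l=0$, because transport in layer $m$ does not change $n_l$. Hence $L=0$.

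Transporting in all layers in turn shows that $\Gamma\theta'$ is vertical for generic $\theta'$. So $\Gamma\in\mathfrak g$, and $n=-\Gamma\theta$.

*Structure of $\mathfrak g$ under (i).* By (F2), the map $X\mapsto X\theta$ is injective on $\mathfrak g$. By Proposition 9, the image $\mathfrak g_l$ of $\mathfrak g$ in each layer is closed under transposition. We use the following standard facts (Knapp, 2002, Chapters I and VI).

- A matrix Lie algebra closed under transposition acts completely reducibly.
- Transposition preserves its center and its simple ideals, and $X\mapsto-X^\top$ is a Cartan involution on each simple ideal.
- The product of two Cartan involutions is diagonalizable with positive eigenvalues.

Since $\mathfrak g$ acts faithfully and completely reducibly on $\Theta$, it is the direct sum of its center and of simple ideals. The compact simple ideals consist of skew-symmetric matrices.

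If $X$ is central, its symmetric and skew-symmetric parts commute with each other and with $\mathfrak g$. They act diagonalizably on polynomials, with real and imaginary eigenvalues respectively. So each of them annihilates $\mu$ and belongs to $\mathfrak g$.

It therefore suffices to show that $\mathfrak g$ has no noncompact simple ideal. Parameter independence then follows from Theorem 2.

We use induction on $H$. For $H=1$ we have $\mathfrak g=0$. Freezing layer $k$ at a generic $w$ gives a nonredundant Riemannian network that satisfies (i). Its symmetry algebra is the stabilizer $\mathfrak g_w=\{X\in\mathfrak g:X_kw=0\}$. By induction, $\mathfrak g_w$ has no noncompact simple subalgebra or quotient.

Suppose $\mathfrak g=\mathfrak h\oplus\mathfrak c$ is a sum of ideals with $\mathfrak h$ simple and noncompact. Then $\mathfrak h$ lies in no $\mathfrak g_w$, so it acts faithfully on every layer. Each layer $l$ thus induces a Cartan involution $r_l$ of $\mathfrak h$.

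*The involutions agree.* Fix $m\ne k$. By Proposition 9, transposition on $\mathfrak g_m$ is induced by an isometry of $(\mathcal V_\theta,G_x^m)$. So the quadratic form
$$X\mapsto\min_{Y\in\mathfrak c}G_x^m\big((X+Y)\theta,(X+Y)\theta\big)$$
on $\mathfrak h$ is $r_m$-invariant. Let $x_l\to\infty$ for all $l\ne k$. It follows that
$$q_w(X)=\operatorname{dist}(X_kw,\mathfrak c_kw)^2$$
is $r_m$-invariant for generic $w\in V_k$.

The kernel $N_w$ of $q_w$ is the projection of $\mathfrak g_w$ to $\mathfrak h$, so $N_w\ne\mathfrak h$. For $g\in\exp\mathfrak h$ near the identity, $N_{gw}=\operatorname{Ad}(g)N_w$. Hence $N_w$ is invariant under both $r_m$ and $r_m^g=\operatorname{Ad}(g)^{-1}r_m\operatorname{Ad}(g)$.

For $g=e^S$ with $r_mS=-S$, we have $r_m^gr_m=\operatorname{Ad}(e^{-2S})$. Such elements $S$ generate $\mathfrak h$. So $N_w$ is an ideal, and $N_w=0$.

Next take $g=e^B$ with $r_kB=B$. This element acts orthogonally on $V_k$, so $q_{gw}=q_w\circ\operatorname{Ad}(g)^{-1}$. Both $r_m$ and $r_m^g$ then preserve the positive definite form $q_w$. Their product is orthogonal for $q_w$ and has positive eigenvalues, so $r_m^g=r_m$. Differentiating gives $r_mB=B$. By symmetry, $r_m$ and $r_k$ have the same fixed space, and therefore $r_m=r_k$.

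*Conclusion.* The argument applies to every noncompact simple ideal, so $\mathfrak g$ is closed under transposition. Let $B\in\mathfrak h$ be skew-symmetric. By (7), there is $Y\in\mathfrak g$ with $Y_m=0$ such that $(B+Y)\theta$ is $G^m$-orthogonal to $\mathfrak p\theta$.

The ideal $\{Y:Y_m=0\}$ contains no noncompact simple ideal. So $Y=A+B'$, where $A$ is symmetric and central, and $B'$ is skew-symmetric and commutes with $\mathfrak h$. Pairing with $A\theta$ and using (3) gives $A\theta=0$.

Pairing with $A'\theta$ for symmetric $A'\in\mathfrak h$ now gives
$$\sum_{l\ne m}\langle w_l,[A',B]_lw_l\rangle=0$$
for generic $\theta$. Hence $[A',B]=0$ by (F1). Since the symmetric elements generate $\mathfrak h$, every skew-symmetric $B\in\mathfrak h$ is central, and so zero. Then $\mathfrak h$ is abelian, a contradiction. ∎

#### A.2.6 Proof of Corollary 12

Freeze the other layers. The space $\mathfrak p$ of the remaining bilinear map contains a copy of the symmetric $c\times c$ matrices, so it is not commutative. Apply Proposition 8 and Theorems 10 and 2. ∎

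### A.3 Proofs of Section 4

#### A.3.1 Proof of Corollary 13

The rescalings of individual neurons act with pairwise distinct weights on the entries of each layer $l\ge2$. A skew-symmetric matrix that commutes with them is zero. So a rotation is supported on the first layer, and it vanishes by nonredundancy. Theorem 2 gives necessity. Conversely, if $\mathcal V_\theta=\mathfrak p\theta$, then (1) holds trivially. ∎

#### A.3.2 Proof of Theorem 14

Fix one attention sublayer. The substitution
$$(\gamma,W_Q^h,W_K^h,W_V^h,W_O^h)\mapsto(t^{-2}\gamma,\;t^2W_Q^h,\;t^2W_K^h,\;tW_V^h,\;tW_O^h)$$
is a rescaling. The top eigenspace of its generator consists of the query and key matrices of this sublayer. Let $z$ denote all other parameters. The frozen network is $\Phi_z((M_h)_h)$, where $M_h=(W_K^h)^\top W_Q^h$ and $\Phi_z$ is analytic.

We show that $\Phi_z$ is an immersion at $M=0$ for one choice $z=z_0$. Set all other residual branches to zero, and take $\gamma=(1,\dots,1)$ and $W_O^hW_V^h=e_he_1^\top$. Consider an input whose normalized tokens are $y,\dots,y,y'$. The derivative of the $h$-th coordinate of the last output token in direction $\dot M$ is
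$$\frac{T-1}{T^2}\,(y-y')_1\,(y-y')^\top\dot M_hy'.$$
The vectors $y,y'$ range over an open set, so this vanishes identically only if $\dot M_h=0$. Finitely many inputs therefore make the derivative injective. It remains injective when inputs are added, and for $(z,M)$ near $(z_0,0)$.

Suppose the transformer is Riemannian. By Proposition 8, so is the frozen network for generic $z$ near $z_0$. By Lemma 7, the property then holds near generic small query and key matrices.

Composition with an immersion does not change the conservation laws or the local fibers. It transforms the NTK injectively, by $K\mapsto d\Phi_z\,K\,d\Phi_z^\top$. Hence the bilinear map
$$(W_K^h,W_Q^h)_h\mapsto(M_h)_h$$
is Riemannian. It is nonredundant because $r\le d$. Its space $\mathfrak p$ is not commutative because $r\ge2$. This contradicts Theorems 10 and 2. ∎
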